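\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\E}{\mathbb{E}}

\title{The Relaxation Knows Where to Sample:\\ The Worst Case of the $k$-Means SDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semidefinite program (SDP) of Peng and Wei (2007) is the standard tool for certifying that a $k$-means clustering is good. Its known guarantees assume well separated clusters. We prove that it is accurate on every dataset: the optimal $k$-means cost is at most $32$ times the SDP value, for every $k$ and in every dimension. We also give a sampling rule that reads only the SDP solution, picks exactly $k$ data points, and has expected cost within a constant factor of the SDP value. With $O(k/\varepsilon^3)$ further independent draws, the factor drops to $2+\varepsilon$. The constant $2$ is optimal, even if any constant multiple of $k$ centers may be placed anywhere in space. As an application, the SDP of a small uniform sample estimates the optimum of the whole dataset within a constant factor, up to an additive sampling error.
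\end{abstract}

\section{Introduction}
Random sampling is among the oldest routes to provable $k$-means clustering. One uniformly random point of a cluster, used as its center, costs exactly twice the variance of the cluster in expectation. Inaba, Katoh and Imai \cite{iki}, and later Xu et al.\ \cite{xu}, build on this kind of estimate by drawing a uniform sample and trying every way to cluster it. This leaves two practical questions. The enumeration is exponential in $k$, so how can good sample points be found without it? And when a heuristic returns a clustering, how can we know that no much better one exists?

The usual answer to the second question is the semidefinite relaxation of Peng and Wei \cite{pw}. Its value is a lower bound on the optimum. It drives exact solvers \cite{sos}, and Mixon and Villar \cite{mv} solve it on uniform samples to certify clusterings of large datasets. A substantial literature shows that it recovers planted clusters, exactly or approximately, when they are far enough apart \cite{relax,impv,mvw,birds,cy}. These results say nothing about data without such structure. Peng and Wei obtain a $2$-approximation from a weaker spectral relaxation, but they solve a projected $k$-means instance exactly and compare with the true optimum. The value of that relaxation is zero whenever $k$ exceeds the dimension. We know of no earlier constant bound on the \emph{integrality gap} of the SDP, that is, on the worst ratio between the optimum and the SDP value.

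Much more is known for linear programming. The standard assignment LP has gap at most $6.36$ on Euclidean instances \cite{answ}, and LP-based algorithms have recently reached the ratios $3+\ln 2+\varepsilon$ \cite{spectral} and $11/3+\varepsilon$ \cite{byrka}. These analyses rely on the constraint that a point uses a center no more than that center is open. The SDP has no such constraint, and its solutions can violate it.

\textbf{Our contributions}
Write $\OPT_k$ for the optimal cost with $k$ clusters and $\SDP_k$ for the value of the relaxation. We prove the following.
\begin{enumerate}
\item Every dataset satisfies $\SDP_k\le\OPT_k\le 32\,\SDP_k$ (Theorem~\ref{gap}).
\item A determinantal sample of exactly $k$ data points has expected cost $O(\SDP_k)$ (Theorem~\ref{dpp}). The sampler uses the SDP solution alone and never looks at the coordinates.
\item Adding $O(k/\varepsilon^3)$ independent draws lowers the expected cost to $(2+\varepsilon)\SDP_k$ (Theorem~\ref{over}).
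\item For every integer $\beta\ge1$ and every $\varepsilon>0$, some instance has $\OPT_{\beta k}>(2-\varepsilon)\SDP_k$ (Theorem~\ref{lower}).
\end{enumerate}
Thus the worst ratio $\OPT_{\beta k}/\SDP_k$ lies between $2$ and $32$ for all $\beta$, and it tends to exactly $2$ as $\beta$ grows. These are results about the strength of the SDP. They do not improve the best approximation ratio for $k$-means.

The Warm-up section fixes notation and states the outside results we use. The Determinantal Sampling section proves the three upper bounds, and the Hard Instances section proves the lower bound. The Extension section treats uniform samples. We close with the limits of these results.

\section{Warm-up}
\subsection{The Semidefinite Relaxation}
Let $X=(x_1,\dots,x_n)$ be points of a Euclidean space, not necessarily distinct, and let $1\le k\le n$. We identify a point with its index. Put $d_{ij}=\|x_i-x_j\|$, $B(i,r)=\{j:d_{ij}\le r\}$ and $a^+=\max\{a,0\}$. A cluster $A$ with centroid $c(A)$ has cost
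\begin{equation}\label{pairs}
V(A)=\sum_{i\in A}\|x_i-c(A)\|^2=\frac1{2|A|}\sum_{i,j\in A}d_{ij}^2 .
\end{equation}
Double sums always run over ordered pairs. The optimum $\OPT_k$ is the least total cost of a partition into at most $k$ clusters. For a set $O$ of data points, let $d(i,O)=\min_{j\in O}d_{ij}$ and $\cost(O)=\sum_i d(i,O)^2$. The Voronoi partition of $O$ costs at most $\cost(O)$, because the centroid is the best center of each cell.

A symmetric $n\times n$ matrix $Z$ is \emph{feasible} if
\[
Z\succeq0,\qquad Z_{ij}\ge0\ \text{ for all }i,j,\qquad Z\mathbf 1=\mathbf 1,\qquad \tr Z=k .
\]
Its value is $\val(Z)=\frac12\sum_{i,j}Z_{ij}d_{ij}^2$, and $\SDP_k$ is the least value of a feasible matrix. A partition into $k$ clusters gives a feasible matrix, with $Z_{ij}=1/|A|$ when $i$ and $j$ share a cluster $A$ and $Z_{ij}=0$ otherwise. By \eqref{pairs}, $\SDP_k\le\OPT_k$.

A feasible matrix is stochastic and positive semidefinite, which gives three facts.
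\begin{description}
\item[Fact 1] The eigenvalues of $Z$, and of each principal submatrix $Z_U$, lie in $[0,1]$.
\item[Fact 2] $Z_{ij}\le\sqrt{Z_{ii}Z_{jj}}$.
\item[Fact 3] $f^\top(I-Z)f=\frac12\sum_{i,j}Z_{ij}(f_i-f_j)^2$ for every $f\in\mathbb R^n$.
\end{description}
We call $y_i=Z_{ii}$ the \emph{mass} of point $i$, and write $y(U)=\sum_{i\in U}y_i$.

\subsection{Three Known Results}
The first result is used only for the constant $32$. The standard LP with centers at the data points is
\begin{equation}\label{lp}
\min\Big\{\sum_{i,j}a_{ij}d_{ij}^2:\ \ \sum_j a_{ij}=1\ \ \forall i,\quad 0\le a_{ij}\le y_j\ \ \forall i,j,\quad \sum_j y_j\le k\Big\}.
\end{equation}
\begin{description}
\item[Fact 4] (Ahmadian et al.\ \cite{answ}) For Euclidean data, some set $O$ of $k$ data points has $\cost(O)$ at most $6.36$ times the value of \eqref{lp}.
\item[Fact 5] (Determinantal measures \cite{lyons,hkpv}) Let $K$ be an $n\times n$ orthogonal projection of rank $k$. Then $\Pr[O]=\det K_O$ is a distribution on $k$-element sets, and $\Pr[O\cap U=\emptyset]=\det(I-K_U)$ for every $U$. It can be sampled with polynomially many arithmetic operations.
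\item[Fact 6] (Tropp \cite{tropp}) Let $M$ be a symmetric $\nu\times\nu$ matrix, $\nu\ge2$, whose entries have absolute value at most $\alpha$ and whose columns have Euclidean norm at most $\gamma$. Let $U$ contain each index independently with probability $p$. Then, for an absolute constant $C$, the spectral norm satisfies
\[
\E\|M_U\|\le C\big(\alpha\log\nu+\gamma\sqrt{p\log\nu}+p\|M\|\big).
\]
\end{description}

\section{Determinantal Sampling}
Fix a feasible matrix $Z$. Its rows need not form a solution of \eqref{lp}, since $Z_{ij}$ may exceed $y_j$. We therefore keep only the diagonal and let each point use the unit of mass nearest to it. The off-diagonal entries then pay for this assignment through the following inequality.

\begin{lemma}\label{scalar}
If $a,b,d\ge0$ and $|a-b|\le d$, then
\[
\frac{a^2+b^2}{2}-\sqrt{(a^2-d^2)^+(b^2-d^2)^+}\le\frac52d^2 .
\]
\end{lemma}
\begin{proof}
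Assume $a\le b$. If $a\le d$, then $b\le2d$ and the claim is immediate. Otherwise put $w=ab-d^2$ and $t=d(b-a)\ge0$. Then $w-t=(a-d)(b+d)\ge0$, and
\[
(a^2-d^2)(b^2-d^2)=w^2-t^2\ge(w-t)^2 .
\]
So the left side of the claim is at most
\[
\frac{a^2+b^2}{2}-w+t=\frac{(b-a)^2}{2}+d^2+d(b-a)\le\frac52d^2 .\qedhere
\]
\end{proof}

Let $s_i$ be the least radius with $y(B(i,s_i))\ge1$. It exists because the total mass is $k\ge1$. Radii of this kind are familiar from facility location \cite{mp}. Point $i$ takes all the mass at distance less than $s_i$, and completes one unit with mass at distance exactly $s_i$. This is a feasible solution of \eqref{lp}, in which $i$ pays
\[
D_i=s_i^2-\sum_j y_j\,g_{ij},\qquad\text{where } g_{ij}=(s_i^2-d_{ij}^2)^+ .
\]

\begin{lemma}\label{frac}
$\sum_i D_i\le5\,\val(Z)$.
\end{lemma}
\begin{proof}
Since $B(i,s_i)\subseteq B(j,s_i+d_{ij})$ for all $i,j$, we have $|s_i-s_j|\le d_{ij}$. The matrix $Z$ is symmetric with unit row sums, so
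\[
\sum_i s_i^2=\sum_{i,j}Z_{ij}\frac{s_i^2+s_j^2}{2}.
\]
By the inequality of arithmetic and geometric means and Fact 2,
\[
\sum_{i,j}y_jg_{ij}=\sum_{i,j}\frac{y_jg_{ij}+y_ig_{ji}}2
\ge\sum_{i,j}\sqrt{y_iy_j}\sqrt{g_{ij}g_{ji}}
\ge\sum_{i,j}Z_{ij}\sqrt{g_{ij}g_{ji}} .
\]
Subtract, and apply Lemma~\ref{scalar} to each pair, using $Z_{ij}\ge0$. This gives $\sum_iD_i\le\frac52\sum_{i,j}Z_{ij}d_{ij}^2=5\,\val(Z)$.
\end{proof}

\begin{theorem}\label{gap}
For every dataset and every $k$, some set $O$ of $k$ data points has $\cost(O)\le32\,\SDP_k$. In particular, $\SDP_k\le\OPT_k\le32\,\SDP_k$.
\end{theorem}
\begin{proof}
By Lemma~\ref{frac} for an optimal $Z$, the value of \eqref{lp} is at most $5\,\SDP_k$. Apply Fact 4, noting that $5\cdot6.36<32$.
\end{proof}

Next we show that good centers can be drawn directly from $Z$. If $Z$ comes from a partition, then it is a projection, and its determinantal measure picks one uniform point from each cluster. For general $Z$, Algorithm~\ref{alg} first rounds the eigenvalues to $0$ or $1$ by Srinivasan's pairwise rounding \cite{sri}. Determinantal samples have been used for $k$-means before, as coresets \cite{tba}. Here the kernel is the SDP solution and the sample is the set of centers.

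\begin{algorithm}[htb]
\caption{Determinantal Sampling for $k$-means}\label{alg}
\textbf{Input:} A feasible matrix $Z$;\\
\textbf{Output:} A set of $k$ data points.\\
\nl Write $Z=\sum_t\lambda_tu_tu_t^\top$ with orthonormal vectors $u_t$\;
\nl \While{two coefficients $\lambda_a,\lambda_b$ lie in $(0,1)$}{
\nl Let $[-\alpha,\alpha']$ be the set of $\theta$ with $\lambda_a-\theta\in[0,1]$ and $\lambda_b+\theta\in[0,1]$\;
\nl Choose $\theta\in\{-\alpha,\alpha'\}$ at random with mean zero\;
\nl Replace $(\lambda_a,\lambda_b)$ by $(\lambda_a-\theta,\lambda_b+\theta)$\;}
\nl \Return a sample $O$ from the determinantal measure of $K=\sum_t\lambda_tu_tu_t^\top$.
\end{algorithm}

Each pass through the loop makes one more coefficient integral and keeps the sum equal to $k$. Since $k$ is an integer, a single fractional coefficient cannot remain. So the loop ends within $n$ passes, and $K$ is a projection of rank $k$.

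The next lemma gives two reasons for the sample to meet a set $U$: the set has large mass, or $Z$ connects it only weakly to the other points. Its first step uses concavity along rounding moves, as in \cite{ho}.

\begin{lemma}\label{hole}
For every set $U$ and every nonzero vector $f$ supported on $U$,
\[
\Pr[O\cap U=\emptyset]\le\det(I-Z_U)\le e^{1-y(U)}\,\frac{f^\top(I-Z)f}{\|f\|^2}.
\]
\end{lemma}
\begin{proof}
Consider one pass of the loop. Let $K'=\sum_t\lambda_tu_tu_t^\top$ be the current matrix, and put $M=I-K'_U\succeq0$. Let $u,v$ be the restrictions of $u_a,u_b$ to $U$. The pass replaces $M$ by $M+\theta(uu^\top-vv^\top)$. If $M$ is invertible, the new determinant is
\[
\det M\cdot\Big[(1+\theta\,u^\top M^{-1}u)(1-\theta\,v^\top M^{-1}v)+\theta^2(u^\top M^{-1}v)^2\Big].
\]
By Cauchy--Schwarz the coefficient of $\theta^2$ is nonpositive, so this is concave in $\theta$. Concavity extends to singular $M$ by continuity. By Jensen's inequality, no pass increases the expected determinant. Fact 5 now gives
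\[
\Pr[O\cap U=\emptyset]=\E\det(I-K_U)\le\det(I-Z_U).
\]

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $Z_U$. They lie in $[0,1]$ and sum to $y(U)$. The Rayleigh quotient in the statement is at least $1-\mu_1$. Also $\prod_{t\ge2}(1-\mu_t)\le e^{\mu_1-y(U)}\le e^{1-y(U)}$. Multiplying proves the second inequality.
\end{proof}

We will apply Lemma~\ref{hole} to balls of all radii around all points. A pair $(p,q)$ may then be charged by many balls. The following lemma shows that this requires much mass near $p$, in which case the exponential factor is small.

Let $\rho_i$ be the least radius with $y(B(i,\rho_i))\ge\frac12$, and let $t_p(r)=y(B(p,r))$. For $r>0$ define
\[
J_{pq}(r)=\{i:\ 4\rho_i\le r,\ \ d_{ip}<2r,\ \ d_{iq}>r\},\qquad
W_{pq}(r)=e^{-t_p(3r)}\sum_{i\in J_{pq}(r)}\frac1{|B(i,r)|}.
\]

\begin{lemma}\label{pack}
For all $p,q$,
\[
\int_0^\infty\min\{d_{pq},r\}^2\,W_{pq}(r)\,\frac{dr}{r}\le\frac{16}{e}\,d_{pq}^2 .
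\]
\end{lemma}
\begin{proof}
Fix $r$, and let $A$ be a maximal subset of $J_{pq}(r)$ with pairwise distances greater than $r/2$. Assign each $i\in J_{pq}(r)$ to a member of $A$ within distance $r/2$. Each resulting group has diameter at most $r$, so it is contained in $B(i,r)$ for each of its members $i$. Each group therefore contributes at most $1$ to the sum, and
\[
W_{pq}(r)\le|A|\,e^{-t_p(3r)} .
\]
The balls $B(a,r/4)$, $a\in A$, are disjoint and lie in $B(p,3r)$. Each has mass at least $\frac12$, because $\rho_a\le r/4$. Hence $|A|\le2t_p(3r)$, and $te^{-t}\le1/e$ gives $W_{pq}(r)\le2/e$.

If $r\ge2d_{pq}$, then every $a\in A$ has $d_{ap}>r-d_{pq}\ge r/2$. So the balls also avoid $B(p,r/4)$, and $|A|\le2(t_p(3r)-t_p(r/4))$. Since $(t-t')e^{-t}\le e^{-t'}-e^{-t}$ for $t'\le t$, we get
\[
W_{pq}(r)\le2\big(\phi(r/4)-\phi(3r)\big),\qquad\text{where }\phi(r)=e^{-t_p(r)} .
\]
The function $\phi$ is nonincreasing with values in $[0,1]$. For $0<a<b$,
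\[
\int_a^b\big(\phi(r/4)-\phi(3r)\big)\frac{dr}r
=\int_{a/4}^{3a}\phi(r)\frac{dr}r-\int_{b/4}^{3b}\phi(r)\frac{dr}r\le\ln12 .
\]
Splitting the integral of the lemma at $r=2d_{pq}$, we bound it by
\[
\Big[\frac2e\Big(\frac12+\ln2\Big)+2\ln12\Big]d_{pq}^2\le5.85\,d_{pq}^2\le\frac{16}e\,d_{pq}^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{dpp}
For every feasible $Z$, Algorithm~\ref{alg} returns exactly $k$ data points, and $\E\,\cost(O)\le5600\,\val(Z)$.
\end{theorem}
\begin{proof}
Write $\E\,d(i,O)^2=\int_0^\infty2R\,\Pr[O\cap B(i,R)=\emptyset]\,dR$ and substitute $R=5r$. This gives
\begin{equation}\label{tail}
\E\,d(i,O)^2\le400\rho_i^2+\int_{4\rho_i}^\infty50r\,\Pr[O\cap B(i,5r)=\emptyset]\,dr .
\end{equation}
At least half of the unit used by $i$ lies at distance $\rho_i$ or more, so $\rho_i^2\le2D_i$. By Lemma~\ref{frac}, the first terms of \eqref{tail} sum to at most $4000\,\val(Z)$.

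For the integrals, apply Lemma~\ref{hole} with $U=B(i,5r)$ and
\[
f_p=\min\{r,(2r-d_{ip})^+\}.
\]
We have $\|f\|^2\ge r^2|B(i,r)|$. By Fact 3, $f^\top(I-Z)f$ is the sum of $Z_{pq}(f_p-f_q)^2$ over the pairs with $f_p>f_q$. Every such pair satisfies
\[
d_{ip}<2r,\qquad d_{iq}>r,\qquad f_p-f_q\le\min\{d_{pq},r\},\qquad B(p,3r)\subseteq U .
\]
Summing over all $i$ with $4\rho_i\le r$, we obtain
\[
\sum_{i:\,4\rho_i\le r}\Pr[O\cap B(i,5r)=\emptyset]\le\frac e{r^2}\sum_{p,q}Z_{pq}\min\{d_{pq},r\}^2\,W_{pq}(r).
\]
Multiply by $50r$ and integrate over $r>0$. By Lemma~\ref{pack}, the integrals in \eqref{tail} sum to at most $800\sum_{p,q}Z_{pq}d_{pq}^2=1600\,\val(Z)$.
\end{proof}

This proof does not use Fact 4, and it needs no geometry beyond the triangle inequality. We have not optimized its constant. What matters next is that the sample $O$ is a safe fallback, so that independent draws can be used without the risk of missing a remote cluster.

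Put $w_j=\sum_iZ_{ij}^2>0$. By Fact 1, $\sum_jw_j=\tr Z^2\le k$.

\begin{theorem}\label{over}
Let $0<\delta\le\frac12$ and $m\ge4200\,k/\delta^3$. Let $O$ be the output of Algorithm~\ref{alg}. Independently, let $T$ consist of $m$ independent draws, each equal to $j$ with probability proportional to $w_j$. Then
\[
\E\,\cost(O\cup T)\le(2+10\delta)\,\val(Z).
\]
\end{theorem}
\begin{proof}
Let $c_i=\E\,d(i,O\cup T)^2$ and $L=2/\delta^2$. Call the pair $(i,j)$ \emph{light} if $Z_{ij}\le Lw_j$, and \emph{heavy} otherwise. We split $\sum_ic_i=\sum_{i,j}Z_{ij}c_i$ accordingly.

For each $j$, the heavy pairs $(i,j)$ have total weight at most $\sum_iZ_{ij}^2/(Lw_j)=1/L$. The triangle inequality gives $c_i\le(1+\delta)d_{ij}^2+(1+1/\delta)c_j$. Since $(1+1/\delta)/L\le\delta$,
\begin{equation}\label{heavy}
\sum_{\text{heavy}}Z_{ij}c_i\le(1+\delta)\sum_{\text{heavy}}Z_{ij}d_{ij}^2+\delta\sum_jc_j .
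\end{equation}

Now fix $i$. Let $F(R)$ be the sum of $Z_{ij}$ over the light pairs $(i,j)$ with $d_{ij}\le R$, and let $F(\infty)$ be the sum over all light pairs $(i,j)$. One draw lands in $B(i,R)$ with probability at least $F(R)/(Lk)$. Hence
\[
c_i\le\int_0^\infty2R\,\Pr[d(i,O)>R]\;e^{-mF(R)/(Lk)}\,dR .
\]
Multiply by $F(\infty)$, written inside the integral as $(F(\infty)-F(R))+F(R)$. For the first summand, bound the probability and the exponential by $1$. For the second, use $Fe^{-mF/(Lk)}\le Lk/(em)$. This yields
\begin{equation}\label{light}
\sum_{j:\,(i,j)\text{ light}}Z_{ij}c_i\le\sum_{j:\,(i,j)\text{ light}}Z_{ij}d_{ij}^2+\frac{Lk}{em}\,\E\,d(i,O)^2 .
\end{equation}
The choice of $m$ ensures $5600\,Lk/(em)\le\delta$. Sum \eqref{light} over $i$, apply Theorem~\ref{dpp}, and add \eqref{heavy}:
\[
(1-\delta)\sum_ic_i\le2(1+\delta)\val(Z)+\delta\,\val(Z).
\]
Finally, $(2+3\delta)/(1-\delta)\le2+10\delta$ for $\delta\le\frac12$.
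\end{proof}

\section{Hard Instances}
We now show that the factor $2$ in Theorem~\ref{over} is a loss of the relaxation itself. The instance is a sparse random subset of a high-dimensional cube. Each point has many neighbors at squared distance about $\eta N$, and the SDP pays half of that per point, as it would if those neighbors formed a regular simplex. Every large true cluster pays nearly the full amount. Sampling a geometric graph to obtain an SDP gap follows Feige and Schechtman \cite{fs}.

Fix $\delta\in(0,\frac14)$. Choose $\eta\in(0,\frac12)$ with $\delta\ln(1/\eta)\ge2$, and then an integer $s\ge2$ with $\ln(s+1)<s\eta$. Let $X$ contain each point of $\{0,1\}^N$ independently with probability
\[
p=e^{-N\eta\ln(1/\eta)} .
\]
All asymptotics are for $N\to\infty$, and ``with high probability'' means with probability tending to $1$. Since $\eta\ln(1/\eta)\le1/e<\ln2$, the size $n=|X|$ is exponential in $N$ with high probability. Let $h$ be the binary entropy function, with natural logarithms.

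\begin{lemma}\label{sound}
With high probability, every $A\subseteq X$ with $|A|\ge s$ has $V(A)\ge(1-2\delta)\eta N|A|$.
\end{lemma}
\begin{proof}
Put $b=\ln(1/\eta)/(1-\delta)$. We first check that
\[
h(t)-b\,t(1-t)\le\eta\qquad\text{for all }t\in[0,1].
\]
By symmetry let $t\le\frac12$. If $t\le\delta$, the left side is at most $t\ln\frac\eta t+(1-t)\ln\frac1{1-t}$, which is at most $\ln(1+\eta)$ by concavity of the logarithm. If $t>\delta$, it is at most $\ln2-b\delta/2<0$.

For an $s$-tuple $A$ of cube points, a coordinate with a fraction $t$ of ones contributes $st(1-t)$ to $V(A)$. Summing over all $s$-tuples and using $\binom s\ell\le e^{sh(\ell/s)}$,
\[
\sum_Ae^{-bV(A)}=\Big[\sum_{\ell=0}^s\binom s\ell e^{-b\ell(1-\ell/s)}\Big]^N\le\big[(s+1)e^{s\eta}\big]^N .
\]
Let $\theta=(1-2\delta)\eta N$, and note that $b\theta\le(1-\delta)N\eta\ln(1/\eta)$. The expected number of $s$-element subsets of $X$ with $V(A)<\theta s$ is at most
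\[
p^se^{b\theta s}\big[(s+1)e^{s\eta}\big]^N
\le\exp\big(N[\ln(s+1)+s\eta-\delta s\eta\ln(1/\eta)]\big)
\le\exp\big(N[\ln(s+1)-s\eta]\big).
\]
This tends to zero, so with high probability there is no such subset.

Now let $|A|\ge s$. By \eqref{pairs}, $V(A)/(|A|-1)$ is half the mean squared distance between distinct points of $A$. Averaging over the $s$-element subsets of $A$ shows that it is at least $\theta s/(s-1)$. Since $s/(s-1)\ge|A|/(|A|-1)$, we get $V(A)\ge\theta|A|$.
\end{proof}

\begin{lemma}\label{complete}
With high probability, there is $k\le4nN^{-1/2}+1$ with $\SDP_k\le\frac n2(\eta N+N^{2/3})$.
\end{lemma}
\begin{proof}
Let $Q$ be the $N$-th tensor power of $\left(\begin{smallmatrix}1-\eta&\eta\\ \eta&1-\eta\end{smallmatrix}\right)$, indexed by the cube. It is stochastic and positive semidefinite. Obtain $G$ from $Q$ by keeping the entries $(x,z)$ with $\big|\,\|x-z\|^2-\eta N\big|\le N^{2/3}$ and setting all others to zero. For large $N$ the following hold.
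\begin{itemize}
\item The diagonal of $G$ is zero.
\item By Hoeffding's inequality, the nonnegative symmetric matrix $Q-G$ has row sums at most $1/N$. Hence $G\succeq-I/N$, and the row sums of $G$ lie in $[1-1/N,1]$.
\item The largest entry of $G$ is $g=e^{-Nh(\eta)+O(N^{2/3})}$. Since $h(\eta)>\eta\ln(1/\eta)$, we have $g\le pe^{-cN}$ for a constant $c>0$.
\end{itemize}
We show that $H=G_X/p$ is nearly positive semidefinite and nearly stochastic.

Write $G=P+M$, where $P$ is the part of the spectral decomposition with eigenvalues greater than $1/N$. Then
\[
0\preceq P\preceq NG^2,\qquad M^2\preceq G^2,\qquad \|M\|\le1/N .
\]
The diagonal entries of $G^2$ are at most $g$. So all entries of $P$ are at most $Ng$ in absolute value, and those of $M$ are at most $(N+1)g$. The columns of $M$ have norm at most $\sqrt g$. Fact 6 gives
\[
\E\|M_X\|/p=O\big(N^2e^{-cN}+\sqrt{Ne^{-cN}}+1/N\big)=O(1/N).
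\]
Since $P_X\succeq0$, Markov's inequality shows that $H\succeq-N^{-1/2}I$ with high probability.

For each cube point $x$, the sum $\sum_{z\in X}G_{xz}/p$ has independent terms in $[0,e^{-cN}]$ and mean in $[1-1/N,1]$. By the Chernoff bound, it deviates from its mean by more than $1/N$ with probability at most $2\exp(-e^{cN}/(3N^2))$. A union bound over the cube shows that, with high probability, all row sums of $H$ lie in $[1-2/N,1+1/N]$.

Let $\kappa=2N^{-1/2}$ and $Z'=(1-\kappa)H+\Lambda$, where the diagonal matrix $\Lambda$ makes all row sums equal to $1$. Its diagonal entries lie in $[\kappa-1/N,\kappa+2/N]\subseteq[N^{-1/2},4N^{-1/2}]$. Thus $Z'$ is nonnegative and positive semidefinite, with trace at most $4nN^{-1/2}$. Let $k=\lceil\tr Z'\rceil\le n$. Some convex combination $Z$ of $Z'$ and $I$ has trace exactly $k$, and it is feasible. Its nonzero entries join points at squared distance at most $\eta N+N^{2/3}$, which bounds its value as claimed.
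\end{proof}

\begin{theorem}\label{lower}
For every integer $\beta\ge1$ and every $\varepsilon>0$, there are a dataset and an integer $k$ with $\OPT_{\beta k}>(2-\varepsilon)\SDP_k$.
\end{theorem}
\begin{proof}
Take $\delta<\varepsilon/4$ and a set $X$ satisfying Lemmas~\ref{sound} and~\ref{complete}. In a partition into at most $\beta k$ clusters, at most $s\beta k=o(n)$ points lie in clusters of size less than $s$. Therefore
\[
\OPT_{\beta k}\ge(1-2\delta-o(1))\,\eta Nn,\qquad \SDP_k\le\big(\tfrac12+o(1)\big)\,\eta Nn .
\]
The claim follows for large $N$.
\end{proof}

The matrix built in Lemma~\ref{complete} has off-diagonal entries at most $e^{-cN}$ and diagonal entries at least $N^{-1/2}$. So Theorem~\ref{lower} remains true if the SDP is strengthened by the cuts $Z_{ij}\le Z_{ii}$ and $Z_{ij}+Z_{i\ell}\le Z_{ii}+Z_{j\ell}$, which are used in exact solvers \cite{sos}.

\section{Extension to Uniform Samples}
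For large $n$, the SDP can only be solved on a sample. Mixon and Villar \cite{mv} observe that the normalized sample value is a lower bound in expectation. Theorem~\ref{gap} supplies the opposite inequality, with no assumption on the sizes or separation of the clusters.

\begin{theorem}\label{sample}
Let $X$ have diameter $\Delta$, and let $S$ consist of $m>k$ independent uniform draws from $X$. Then $\E\,\SDP_k(S)/m\le\OPT_k(X)/n$. Moreover, for $0<\delta<1$, with probability at least $1-\delta$,
\[
\frac{\OPT_k(X)}n\le\frac{32\,\SDP_k(S)}{m-k}+\Delta^2\sqrt{\frac{k\ln m+\ln(1/\delta)}{2(m-k)}} .
\]
\end{theorem}
\begin{proof}
The optimal centers of $X$ have expected cost $m\,\OPT_k(X)/n$ on $S$. Their cost on $S$ is always at least $\SDP_k(S)$, which proves the first claim.

For the second, we use sample compression as in \cite{bd}. Fix $k$ of the $m$ positions and condition on the points $O$ drawn there. The squared distances from the other $m-k$ draws to $O$ are independent, lie in $[0,\Delta^2]$, and have mean at least $\OPT_k(X)/n$. By Hoeffding's inequality, their average falls below this mean by more than the last term of the claim with probability at most $\delta/m^k$. With probability at least $1-\delta$, this happens for none of the at most $m^k$ choices of positions. By Theorem~\ref{gap} applied to $S$, one choice has average at most $32\,\SDP_k(S)/(m-k)$.
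\end{proof}

Thus $O(k\varepsilon^{-2}\log(k/\varepsilon))$ draws suffice for additive error $\varepsilon\Delta^2$ with constant probability, whatever the size and dimension of the dataset.

\section{Discussion}
The Peng--Wei bound is within a constant factor of the optimum on every dataset, and its solution says where centers should be sampled. With $O(k)$ centers, the worst-case factor approaches $2$, the same price that is paid for replacing a centroid by one random member of its cluster.

We have not determined the gap for exactly $k$ centers, which lies between $2$ and $32$. The results also do not extend to hard size constraints by simply bounding the diagonal of $Z$. Place three points at $0$ and three at $1$, and ask for three clusters of size two. The matrix with two blocks $\frac14(I+\mathbf 1\mathbf 1^\top)$ is feasible, has the required diagonal $\frac12$ and has value $0$, while every balanced clustering costs at least $\frac12$. Certifying balanced clusterings will need a stronger relaxation.

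\end{document}
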